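\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Sp}{\mathcal S}
\newcommand{\Mp}{\mathcal M}
\newcommand{\Lc}{\mathcal L}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Stochastic Optimal Control with Unbounded Volatility:\\ a Sharp Test for Uniqueness of the BSDE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}
We ask whether the value process of a drift control problem is the only $L^p$ solution of its Hamiltonian BSDE. The drift and the costs have linear growth, and the volatility is Lipschitz with bounded inverse. Suppose that the volatility is bounded by a nondecreasing function $\rho$ of the running maximum of the state. If $\int^\infty dr/(r\rho(r))=\infty$, the answer is yes for every $p>1$. If the integral converges, there is in every dimension a smooth Markovian model within this bound whose BSDE has a continuum of solutions with moments of all orders. These solutions can produce suboptimal feedbacks. Both facts rest on a formula for the critical exponent of uniqueness in $\Sp^p$, valid for scalar BSDEs whose generator is independent of $y$ and stochastically Lipschitz in $z$. Uniqueness at the critical exponent itself is left open.

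\medskip
\noindent AMS Classification subjects: 60H10, 93E20, 60G44, 91A15.

\noindent\emph{Keywords:} Backward stochastic differential equations, Stochastic control, Zero-sum games, Strict local martingales.

\section{Introduction}

This paper concerns uniqueness for the backward stochastic differential equations (BSDEs) of stochastic control and of zero-sum differential games. They have the form
\begin{equation}\label{bsde}
Y_t=\xi+\int_t^T\varphi(s,Z_s)\,ds-\int_t^TZ_s\cdot dB_s,\qquad t\in[0,T].
\end{equation}
For square integrable data and a Lipschitz generator there is exactly one square integrable solution \cite{PP}. When the state $dx_t=\sigma(t,x)dB_t$ is controlled through a drift $f$, the generator is the Hamiltonian. Its Lipschitz constant $\sup_u|\sigma^{-1}f|$ is then a random process, which need not be bounded. The closest earlier work is the following.

\smallskip
\noindent\textbf{1)} Hamad\`ene and Lepeltier \cite{HL1,HL2} obtain optimal controls and saddle-points from \eqref{bsde} when the drift or the costs are bounded. Hamad\`ene and Mu \cite{HM} allow both to be unbounded, in a Markovian model with bounded volatility.

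\noindent\textbf{2)} Bahlali and El Asri \cite{BE} let the drift, the costs and the volatility all grow linearly, with $\sigma^{-1}$ bounded. In their Section 6 they assert that the BSDE has a unique square integrable solution. Their argument uses $\E\exp(q\sup_t|x_t|^2)<\infty$ for some $q>0$. This is true for bounded $\sigma$, but it fails when the state has lognormal tails.

\noindent\textbf{3)} For a general random Lipschitz constant $k_t$, uniqueness is known in spaces weighted by exponentials of $\int k_t^2dt$; see \cite{EH} and the recent papers \cite{ZLHF,ZZF}. It is also known in suitable unweighted spaces under exponential moment or BMO hypotheses \cite{Yong,BC}. These are sufficient conditions.

\noindent\textbf{4)} Xing \cite{Xing} uses strict local martingales to produce several solutions of a Lipschitz BSDE. His additional solutions belong to $\Sp^p$ for $p<1$ and are not of class (D).

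\smallskip
The setting of \cite{BE} raises a question that we have not found in the literature. \emph{How fast may the volatility grow before the BSDE acquires square integrable solutions other than the value process?} We show that the threshold is logarithmic. Under the assumptions of \cite{BE}, the bound $|\sigma(t,x)|\le \rho(\sup_{s\le t}|x_s|)$, with $\rho\ge1$ nondecreasing, guarantees uniqueness if and only if
\begin{equation}\label{test}
\int_1^\infty\frac{dr}{r\rho(r)}=\infty
\end{equation}
(Theorem \ref{thm:test}). So $\rho(r)=\ln(e+r)$ is allowed and $\rho(r)=\ln^{1+\eps}(e+r)$ is not. In particular the uniqueness assertion in Section 6 of \cite{BE} is false as stated. It fails although every Girsanov density of the control problem is a true martingale. Optimal controls, and saddle-points under Isaacs' condition, still exist, but they must be computed from the right solution.

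The test comes from a general result. To the set of slopes of the generator we attach a number $p^*\in[1,\infty]$, defined by comparing two energies. Uniqueness holds in $\Sp^p$ for $p>p^*$, and for $1<p<p^*$ it fails for a linear generator with these slopes (Theorems \ref{thm:uniq} and \ref{thm:non}). For a control problem it then fails for the Hamiltonian itself, whatever the costs (Theorem \ref{thm:control}).

Two ideas are borrowed. The first is to read the loss of mass of a local martingale as an explosion under another measure \cite{McK,Fo}. The second is to stop a strict local martingale so that it remains strict and becomes well behaved under an equivalent measure, as in the example of Delbaen and Schachermayer \cite{DS}.

Section 2 fixes the assumptions and defines $p^*$. Section 3 states the general theorems. Section 4 contains the lemmas on which they rest, and Section 5 concludes their proofs. Section 6 treats the control problem, the test \eqref{test}, two examples and zero-sum games.

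\section{Assumptions and formulation of the problem}

Let $B$ be an $m$-dimensional Brownian motion on $[0,T]$, with augmented filtration $(\F_t)$. Matrices carry the operator norm, and $C$ is a deterministic constant which may change from line to line. Let $\Lc$ be the space of predictable $\R^m$-valued processes $a$ with $\int_0^T|a_t|^2dt<\infty$ a.s. For $a\in\Lc$ put
\[
[a]_t=\frac12\int_0^t|a_s|^2ds,\qquad W^a_t=B_t-\int_0^ta_sds,\qquad
\Lambda^a_t=\exp\Big(\int_0^ta_s\cdot dB_s-[a]_t\Big).
\]
We call $a$ \emph{explosive} if $\E\Lambda^a_T<1$. If $a$ is not explosive, $P^a=\Lambda^a_TP$ is a probability equivalent to $P$, under which $W^a$ is a Brownian motion. We write $\E^a$ for its expectation. Our assumptions are:

\begin{enumerate}
\item[\textbf{(H.1)}] $\Theta=(\Theta_t)$ is a predictable process whose values are nonempty compact convex subsets of $\R^m$. With $|\Theta_t|=\max_{\theta\in\Theta_t}|\theta|$, we have $\int_0^T|\Theta_t|^2dt<\infty$ a.s.
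\item[\textbf{(H.2)}] $\varphi(\cdot,z)$ is real and predictable, $\int_0^T|\varphi(t,0)|dt<\infty$ a.s., and
\[
\varphi(t,z)-\varphi(t,z')\le\max_{\theta\in\Theta_t}\theta\cdot(z-z')\qquad\text{for all }z,z'.
\]
\end{enumerate}
If $\Theta_t$ is the ball of radius $k_t$ about $0$, (H.2) is the usual stochastic Lipschitz condition. If $\Theta_t$ is a point, the equation is linear. A \emph{selection} is a predictable process $\theta$ with $\theta_t\in\Theta_t$.

\begin{definition}
Let $p>1$. A process $a\in\Lc$ satisfies $(E_p)$ if there is a constant $C$ such that, almost surely,
\[
p\int_0^t\dist(a_s,\Theta_s)^2ds\le C+\int_0^t|a_s|^2ds\qquad\text{for all }t\le T.
\]
The \emph{critical exponent} $p^*=p^*(\Theta)$ is the supremum of the numbers $p>1$ for which some explosive process satisfies $(E_p)$. If there is no such number, $p^*=1$.
\end{definition}

The right side of $(E_p)$ is the energy needed to produce the drift $a$ unaided. The integral on the left is the energy needed when the drifts in $\Theta$ are free.

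\section{The main results}

A \emph{solution} of \eqref{bsde} is a pair $(Y,Z)$ satisfying the equation, with $Y$ continuous and adapted and $Z\in\Lc$. We write $Y\in\Sp^p$ if $\E\sup_t|Y_t|^p<\infty$, and $Z\in\Mp^p$ if $\E[Z]_T^{p/2}<\infty$.

\begin{theorem}\label{thm:uniq}
Assume (H.1) and (H.2), and let $p>p^*$. For every $\xi$, equation \eqref{bsde} has at most one solution with $Y\in\Sp^p$.
\end{theorem}

\begin{theorem}\label{thm:non}
Assume (H.1), and let $1<p<p^*$. There is a selection $\theta$ for which the equation
\begin{equation}\label{lin}
U_t=\int_t^T\theta_s\cdot V_s\,ds-\int_t^TV_s\cdot dB_s
\end{equation}
has a solution with $U\ge0$, $U_0=1$ and $U\in\Sp^p$. If one explosive process satisfies $(E_p)$ for all $p>1$, then $\theta$ and $U$ can be chosen so that $U\in\bigcap_p\Sp^p$.
\end{theorem}

\begin{remark}
Equation \eqref{lin} also has the solution $(0,0)$. Thus $p^*$ is the exact threshold of uniqueness for the class (H.2), and in particular for each single linear equation. We make no claim about $p=p^*$.
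\end{remark}

\section{Proofs}

The two theorems need four lemmas.

\begin{lemma}\label{lem:lin}
Assume (H.1) and (H.2). For $Z,Z'\in\Lc$ there is a selection $\theta$ with $\varphi(t,Z_t)-\varphi(t,Z'_t)=\theta_t\cdot(Z_t-Z'_t)$.
\end{lemma}

\begin{proof}
Apply (H.2) in both orders. The left side lies between the minimum and the maximum of $\theta\cdot(Z_t-Z_t')$ over the convex set $\Theta_t$. The points of $\Theta_t$ which give equality therefore form a nonempty compact set, and we take a measurable selection of it.
\end{proof}

In the rest of this section we fix $a,\theta\in\Lc$ and put
\[
b=a-\theta,\qquad L=\Lambda^a,\qquad M=\Lambda^a/\Lambda^\theta .
\]
A direct computation gives
\begin{equation}\label{logs}
\ln L_t=\int_0^ta_s\cdot dW^a_s+[a]_t,\qquad \ln M_t=\int_0^tb_s\cdot dW_s^a+[b]_t.
\end{equation}
Let $\tau_n=\inf\{t:[a]_t\ge n\}\wedge T$. Then $R_n=L_{\tau_n}P$ is a probability, and a.s.\ $\tau_n=T$ for large $n$. We say that a continuous adapted process $X$ is \emph{tame} if
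\[
\lim_{c\to\infty}\ \sup_nR_n\Big(\sup_{t\le\tau_n}X_t\ge c\Big)=0 .
\]
Constants are tame. So are sums and positive multiples of tame processes, and continuous adapted processes lying below a tame one.

\begin{lemma}\label{lem:tame}
\begin{enumerate}
\item[(i)] If $N$ is a positive continuous $P$-local martingale, $\ln N-\ln L$ is tame.
\item[(ii)] For every $\eps>0$ the following processes are tame:
\[
\ln L-(1+\eps)[a],\quad(1-\eps)[a]-\ln L,\quad\ln M-(1+\eps)[b],\quad(1-\eps)[b]-\ln M.
\]
\item[(iii)] Let $1<q<p$. If $p[b]-[a]$ is tame, so is $q\ln M-\ln L$. If $p\ln M-\ln L$ is tame, so is $q[b]-[a]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The process $N/L$, stopped at $\tau_n$, is a positive $R_n$-local martingale. It reaches $e^c$ with $R_n$-probability at most $N_0e^{-c}$.

(ii) For $\nu\in\Lc$, take $N=\Lambda^{a+\eps\nu}$ in (i). Then $\ln N-\ln L=\eps(\int\nu\cdot dW^a-\eps[\nu])$, so $\int\nu\cdot dW^a-\eps[\nu]$ is tame. Choose $\nu=\pm a$ and $\nu=\pm b$, and use \eqref{logs}.

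(iii) Choose $\eps\in(0,1)$ with $q(1+\eps)\le p(1-\eps)$. Then
\begin{align*}
q\ln M-\ln L&\le q\big(\ln M-(1+\eps)[b]\big)+\big((1-\eps)[a]-\ln L\big)+(1-\eps)\big(p[b]-[a]\big),\\
(1+\eps)\big(q[b]-[a]\big)&\le p\big((1-\eps)[b]-\ln M\big)+\big(\ln L-(1+\eps)[a]\big)+\big(p\ln M-\ln L\big).
\end{align*}
Both claims now follow from (ii).
\end{proof}

The next lemma makes countably many tame processes bounded above while keeping part of the explosion.

\begin{lemma}\label{lem:stop}
Let $a$ be explosive and let $X^1,X^2,\dots$ be tame. There are constants $c_j>0$ and a stopping time $\gamma\le T$ such that $\E L_\gamma<1$ and $X^j_t\le c_j$ for all $j$ and all $t<\gamma$.
\end{lemma}

\begin{proof}
Put $\delta=1-\E L_T>0$. Then $R_n(\tau_n=T)=\E[L_T;\tau_n=T]\le1-\delta$. Choose $c_j>0$ so that $R_n(\sup_{t\le\tau_n}X^j_t\ge c_j)\le2^{-j-1}\delta$ for all $n$. Let
\[
\gamma=\inf\{t:X^j_t\ge c_j\text{ for some }j\}\wedge T .
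\]
Then $R_n(\gamma<\tau_n)\le\delta/2$. The event
\[
D_n=\{\gamma<\tau_n\}\cup\{\tau_n=T\}=\{\gamma<\tau_n\}\cup\{\gamma\wedge\tau_n=T\}
\]
belongs to $\F_{\gamma\wedge\tau_n}$, and $\gamma\le\tau_n$ on it. Hence $\E[L_\gamma;D_n]=R_n(D_n)\le1-\delta/2$. Since $\ind_{D_n}\to1$ a.s., Fatou's lemma gives $\E L_\gamma\le1-\delta/2$.
\end{proof}

\begin{lemma}\label{lem:U}
Let $\gamma\le T$ be a stopping time with $\E L_\gamma<1$. Then \eqref{lin} has a solution with $U_0>0$ and $0\le U_t\le M_t\ind_{\{t<\gamma\}}$.
\end{lemma}

\begin{proof}
Put $N_t=L_{t\wedge\gamma}-\E[L_\gamma|\F_t]$. This is a continuous local martingale with $N_0>0$, and it vanishes on $[\gamma,T]$. Since $L$ is a positive supermartingale, $0\le N\le L$. Write $dN=\nu\cdot dB$, and set $U=N/\Lambda^\theta$ and $V=\nu/\Lambda^\theta-U\theta$. It\^o's formula gives $dU=V\cdot dW^\theta$. Together with $U_T=0$, this is \eqref{lin}.
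\end{proof}

\section{The difference of two solutions}

\begin{proof}[Proof of Theorem \ref{thm:uniq}]
Let $(U,V)$ be the difference of two solutions, with $U\in\Sp^p$. By Lemma \ref{lem:lin} it solves \eqref{lin} for some selection $\theta$. Suppose that $U$ is not identically zero. We shall construct an explosive process satisfying $(E_q)$ for some $q>p^*$, which is impossible.

Since $U$ is continuous and $U_T=0$, we can multiply $(U,V)$ by a constant so that $\varsigma=\inf\{t:U_t=1\}\wedge T$ satisfies $P(\varsigma<T)>0$. Let $\varsigma'=\inf\{t\ge\varsigma:U_t=0\}\le T$, and put
\[
M_t=1+\tfrac12\big(U_{t\wedge\varsigma'}-U_{t\wedge\varsigma}\big)\ge\tfrac12,\qquad
b=\frac{V}{2M}\ind_{]\varsigma,\varsigma']},\qquad a=\theta+b .
\]
Then $dM=Mb\cdot dW^\theta$, so $M\Lambda^\theta=\Lambda^a$. This agrees with the notation of Section 4. As $M_T=1-\frac12\ind_{\{\varsigma<T\}}$, we have $\E L_T<\E\Lambda_T^\theta\le1$. Thus $a$ is explosive.

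The martingale $N_t=\E[\sup_sM_s^p|\F_t]$ dominates $M^p$. By Lemma \ref{lem:tame}(i), $p\ln M-\ln L$ is tame. Fix $q\in(p^*,p)$. By Lemma \ref{lem:tame}(iii), $q[b]-[a]$ is tame. Lemma \ref{lem:stop} and continuity give $\gamma$ and $c>0$ with $\E L_\gamma<1$ and $q[b]\le c+[a]$ on $[0,\gamma]$.

Put $\tilde a=a\ind_{[0,\gamma]}+\theta\ind_{]\gamma,T]}$. It is explosive, because $\E\Lambda_T^{\tilde a}\le\E L_\gamma<1$. It satisfies $(E_q)$, because
\[
q\int_0^t\dist(\tilde a_s,\Theta_s)^2ds\le2q[b]_{t\wedge\gamma}\le2c+2[a]_{t\wedge\gamma}\le2c+\int_0^t|\tilde a_s|^2ds .
\]
This contradiction shows that $U=0$. Taking quadratic variations gives $V=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:non}]
Choose $p<q<p_1$ and an explosive $a$ satisfying $(E_{p_1})$. Let $\theta_t$ be the point of $\Theta_t$ nearest to $a_t$. Then $p_1[b]-[a]$ is bounded above by a constant. By Lemma \ref{lem:tame}(iii), $q\ln M-\ln L$ is tame. Lemmas \ref{lem:stop} and \ref{lem:U} give a solution of \eqref{lin} with $U\ge0$, $U_0>0$ and $U^q\le CL$. Since $P(\sup_tL_t\ge\lambda)\le1/\lambda$, we obtain $U\in\Sp^p$. It remains to divide by $U_0$.

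If $a$ satisfies $(E_p)$ for all $p$, apply Lemma \ref{lem:stop} to all the processes $j\ln M-\ln L$, $j\ge2$. Then $U^j\le C_jL$ for every $j$.
\end{proof}

\section{Application to stochastic control and games}

We work under the assumptions of \cite[Section 6]{BE}, with a terminal cost that may depend on the path. For $w\in C([0,T],\R^m)$ write $\|w\|_t=\sup_{s\le t}|w_s|$. Let $K$ be a constant and $A$ a compact metric space.

\begin{enumerate}
\item[\textbf{(H.3)}] $\sigma(t,w)$ is a predictable invertible $m\times m$ matrix, with
\[
|\sigma(t,w)-\sigma(t,w')|\le K\|w-w'\|_t,\quad|\sigma(t,w)|\le K(1+\|w\|_t),\quad|\sigma^{-1}(t,w)|\le K.
\]
\item[\textbf{(H.4)}] $f(t,w,u)\in\R^m$ and $h(t,w,u)\in\R$ are predictable in $(t,w)$, continuous in $u\in A$, and bounded in norm by $K(1+\|w\|_t)$. The real function $g$ is measurable, and $|g(w)|\le K(1+\|w\|_T)$.
\end{enumerate}
Let $x$ solve $x_t=x_0+\int_0^t\sigma(s,x)dB_s$. Put
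\[
\eta_t=1+\|x\|_t,\qquad T_n=\inf\{t:|x_t|\ge n\}\wedge T .
\]
From now on $\xi=g(x)$, and $\Theta_t$ is the convex hull of $\{\sigma^{-1}(t,x)f(t,x,u):u\in A\}$. It satisfies (H.1), and $|\Theta_t|\le K^2\eta_t$. We call a solution of \eqref{bsde} \emph{regular} if $|Y_t|\le C\eta_t$ for some constant $C$.

The next two lemmas are classical in substance (compare \cite{Be71,KL,HL2}). We prove them because no exponential moment of $x$ is available.

\begin{lemma}\label{lem:mom}
No selection $\theta$ is explosive. For every $k\ge1$ we have $\E^\theta[\eta_T^k|\F_t]\le C_k\eta_t^k$, with $C_k$ independent of $\theta$. The same bound holds under $P$.
\end{lemma}

\begin{proof}
The process $\theta\ind_{[0,T_n]}$ is bounded. Under the corresponding probability, $dx=\sigma\theta\,dt+\sigma\,dW^\theta$ up to $T_n$, and both coefficients are bounded by $K\eta$. The Burkholder--Davis--Gundy (BDG) inequality and Gronwall's lemma give the stated bound for $\eta$ stopped at $T_n$, uniformly in $n$ and $\theta$. In particular $\E[\Lambda^\theta_{T_n};T_n<T]\le C/n$, so $\E\Lambda_T^\theta\ge1-C/n$. Let $n\to\infty$. The argument also applies to $\theta=0$.
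\end{proof}

\begin{lemma}\label{lem:reg}
Let $\varphi$ and $\varphi'$ satisfy (H.2), with $|\varphi(t,0)|\le K\eta_t$ and $|\varphi'(t,0)|\le K\eta_t$.
\begin{enumerate}
\item[(i)] Equation \eqref{bsde} has exactly one regular solution $(Y,Z)$.
\item[(ii)] Let $(Y',Z')$ be the regular solution for $\varphi'$. If $\varphi(t,Z_t)\le\varphi'(t,Z_t)$ a.e., then $Y\le Y'$. The same holds with both inequalities reversed.
\item[(iii)] Every solution with $Y\in\Sp^p$ has $Z\in\Mp^q$ for $1<q<p$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (ii). Lemma \ref{lem:lin}, applied to $\varphi'$, shows that $Y'-Y$ is a $P^\theta$-local supermartingale for some selection $\theta$. It is dominated by the $P^\theta$-integrable variable $C\eta_T$ and vanishes at $T$, so it is nonnegative. The reverse case is the same. This also gives the uniqueness in (i).

For existence, let $n>|x_0|$. Let $(Y^n,Z^n)$ be the bounded solution of the Lipschitz BSDE with generator $\varphi\ind_{[0,T_n]}$ and terminal value $\xi\ind_{\{T_n=T\}}$. Linearizing between $Z^n$ and $0$ and using Lemma \ref{lem:mom}, we get $|Y_t^n|\le C\eta_t$, uniformly in $n$.

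For $n'>n$, the process $Y^{n'}-Y^n$ stopped at $T_n$ is a bounded martingale under some $P^\theta$. Its final value is zero on $\{T_n=T\}$. On $\{T_n<T\}$ its modulus is at most $C(1+n)\le C\eta_T^2/n$. Hence
\[
|Y_t^{n'}-Y_t^n|\le C\eta_t^2/n\qquad\text{for }t\le T_n .
\]
So $Y^n$ converges uniformly on each interval $[0,T_k]$. There $\Theta$ is bounded, and It\^o's formula for $|Y^{n'}-Y^n|^2$ shows that $Z^n\ind_{[0,T_k]}$ converges in $\Mp^2$. Since $T_k=T$ for large $k$, the limit is a regular solution.

For (iii), put $Y_*=\sup_t|Y_t|$ and note that $|\varphi(t,z)|\le C\eta_t(1+|z|)$. It\^o's formula for $Y^2$ and Young's inequality give, for any stopping time $\tau$,
\[
\int_0^\tau|Z_t|^2dt\le C(1+Y_*)^2\eta_T^2+4\Big|\int_0^\tau Y_tZ_t\cdot dB_t\Big| .
\]
By localization and the BDG inequality, $\E[Z]_T^{q/2}\le C\,\E\big((1+Y_*)^q\eta_T^q\big)$. This is finite by H\"older's inequality.
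\end{proof}

\subsection{Stochastic control of diffusions}

A control is a predictable $A$-valued process $u$. It defines the selection $\theta^u_t=\sigma^{-1}(t,x)f(t,x,u_t)$ and the cost
\[
J(u)=\E^{\theta^u}\Big[g(x)+\int_0^Th(t,x,u_t)dt\Big].
\]
Put
\[
H(t,z,u)=z\cdot\sigma^{-1}(t,x)f(t,x,u)+h(t,x,u),\qquad H^*(t,z)=\min_{u\in A}H(t,z,u).
\]
The minimum is attained at a measurable $\hat u(t,x,z)$, by \cite{Be70}. The generator $H^*$ satisfies the hypotheses of Lemma \ref{lem:reg}, and the Hamiltonian BSDE is
\begin{equation}\label{ham}
Y_t=g(x)+\int_t^TH^*(s,Z_s)ds-\int_t^TZ_s\cdot dB_s .
\end{equation}
The \emph{feedback} of a solution is the control $\hat u(t,x,Z_t)$. Note that $p^*$ depends on the dynamics only, and not on $h$ or $g$.

\begin{theorem}\label{thm:control}
Assume (H.3) and (H.4). The regular solution $(Y^*,Z^*)$ of \eqref{ham} belongs to every $\Sp^p\times\Mp^p$. Its feedback is optimal, and $Y_0^*=\min_uJ(u)$. Moreover:
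\begin{enumerate}
\item[(a)] If $p>p^*$, it is the only solution with $Y\in\Sp^p$.
\item[(b)] If $1<p<p^*$, every $y<Y_0^*$ is the initial value of a solution in $\Sp^p\times\Mp^p$.
\item[(c)] If one explosive process satisfies $(E_p)$ for all $p>1$, every $y<Y^*_0$ is the initial value of a solution in $\bigcap_p(\Sp^p\times\Mp^p)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The integrability follows from Lemmas \ref{lem:mom} and \ref{lem:reg}(iii). For a control $u$, the regular solution with generator $H(t,z,u_t)$ starts at $J(u)$, as one sees by taking $P^{\theta^u}$-expectations. Lemma \ref{lem:reg}(ii) then gives $Y_0^*\le J(u)$, with equality for the feedback of $(Y^*,Z^*)$. Part (a) follows from Theorem \ref{thm:uniq}.

For (b) and (c), take $\theta$ and $(U,V)$ from Theorem \ref{thm:non}. In case (b) we use an exponent in $(p,p^*)$. Put $\bar\varphi(t,z)=\theta_t\cdot z+K\eta_t$. Since $\theta_t\in\Theta_t$,
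\[
\Delta(t,z):=\bar\varphi(t,z)-H^*(t,z)\ge0 .
\]
So the regular solution $(\bar Y,\bar Z)$ for $\bar\varphi$ satisfies $\bar Y\ge Y^*$. We subtract from it a decreasing multiple of $(U,V)$, chosen to absorb $\Delta$.

Let $\zeta=\inf\{t:U_t=0\}\le T$. On $[0,\zeta)$ solve, path by path,
\[
\lambda_t'=-U_t^{-1}\Delta(t,\bar Z_t-\lambda_tV_t),\qquad\lambda_0=\bar Y_0-y>0 .
\]
The right side is Lipschitz in $\lambda$ with coefficient $C\eta_t|V_t|/U_t$. This coefficient and the value at $\lambda=0$ are locally integrable on $[0,\zeta)$. So Picard iteration gives an adapted solution, and it is nonincreasing. Put $\tilde Y=\bar Y-\lambda U$ and $\tilde Z=\bar Z-\lambda V$. Then $\tilde Y_0=y$, and on $[0,\zeta)$
\[
d\tilde Y_t=-\bar\varphi(t,\tilde Z_t)dt+\Delta(t,\tilde Z_t)dt+\tilde Z_t\cdot dB_t=-H^*(t,\tilde Z_t)dt+\tilde Z_t\cdot dB_t .
\]

Let $\tau=\inf\{t<\zeta:\tilde Y_t=Y^*_t\}\wedge\zeta$. For $t<\tau$ we have $0<Y^*_t-\tilde Y_t\le\lambda_tU_t$, and therefore $0<\lambda_t\le\lambda_0$. It follows that $\tilde Z\ind_{[0,\tau[}\in\Lc$. It also follows that $\tilde Y_t\to Y^*_\tau$ as $t\uparrow\tau$, including when $\tau=\zeta$, since $U_\zeta=0$.

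Define $(Y,Z)=(\tilde Y,\tilde Z)$ before $\tau$, and $(Y,Z)=(Y^*,Z^*)$ from $\tau$ on. This is a solution of \eqref{ham} with $Y_0=y$ and $0\le Y^*-Y\le\lambda_0U$. Lemma \ref{lem:reg}(iii) gives the integrability of $Z$.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:test}
Let $\rho:\R_+\to[1,\infty)$ be nondecreasing.
\begin{enumerate}
\item[(a)] Assume \eqref{test}, (H.3), (H.4) and $|\sigma(t,w)|\le K\rho(\|w\|_t)$. Then $p^*=1$. Hence $(Y^*,Z^*)$ is the only solution of \eqref{ham} with $Y\in\bigcup_{p>1}\Sp^p$.
\item[(b)] Suppose that \eqref{test} fails, and let $m\ge1$. Let $A$ be the closed unit ball of $\R^m$, and let $f=\sqrt{1+(x_t^1)^2}\,e_1+u$, where $e_1$ is the first basis vector. There is a smooth volatility $\sigma(x_t)$ satisfying (H.3) and $|\sigma(x_t)|\le\rho(|x_t|)$ with the following property. For all $T$, $x_0$ and all costs as in (H.4), every $y<Y_0^*$ is the initial value of a solution of \eqref{ham} in $\bigcap_p(\Sp^p\times\Mp^p)$.
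\item[(c)] In the model of (b), take $h=|u|^2$ and $g=0$. Then the feedback of every solution other than $(Y^*,Z^*)$ is strictly suboptimal.
\end{enumerate}
\end{theorem}

Part (a) is the case $\kappa(r)=1+r$ of the following lemma.

\begin{lemma}\label{lem:test}
Assume (H.3) and (H.4). Let $\rho,\kappa:\R_+\to[1,\infty)$ be nondecreasing, with $|\sigma(t,x)|\le C\rho(\|x\|_t)$ and $|\Theta_t|\le C\kappa(\|x\|_t)$. If $\int_1^\infty dr/(\rho(r)\kappa(r))=\infty$, then $p^*=1$.
\end{lemma}

\begin{proof}
Let $a$ satisfy $(E_p)$ for some $p>1$. We must show that $a$ is not explosive. Put $k_t=\kappa(\|x\|_t)$. By Young's inequality, $|a_t|^2\le\frac{1+p}2\dist(a_t,\Theta_t)^2+Ck_t^2$. Combining this with $(E_p)$, we find a constant $C_1$ with
\[
F_t:=\int_0^t\big(|a_s|^2-C_1k_s^2\big)ds\le C_1\qquad\text{for all }t\le T.
\]
The function $k_t^{-2}$ is nonincreasing and at most $1$. So each set $\{t:k_t^{-2}>\lambda\}$ is an initial interval, and
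\[
\int_0^Tk_t^{-2}dF_t=\int_0^1d\lambda\int_0^T\ind_{\{k_t^{-2}>\lambda\}}dF_t\le C_1 .
\]
Thus $\nu=|a|/k$ satisfies $\int_0^T\nu_t^2dt\le C_1(1+T)$. In particular $\int_0^T(1+\nu_t)dt\le C$.

Fix $j_0\ge0$ with $2^{j_0}>|x_0|$. For $j\ge j_0$ put $t_j=T_{2^j}$ and $d_j=2^{-j}\rho(2^{j+1})\kappa(2^{j+1})$. Since $[a]_{t_n}$ is bounded, $Q_n=\Lambda^a_{t_n}P$ is a probability. For $j_0\le j<n$, on $\{t_n<T\}$ we have
\[
2^j\le|x_{t_{j+1}}-x_{t_j}|\le C2^jd_j\int_{t_j}^{t_{j+1}}\nu_tdt+\Big|\int_{t_j}^{t_{j+1}}\sigma(t,x)dW_t^a\Big| .
\]
One of the two terms on the right is at least $2^{j-1}$. We use Markov's inequality for the first. For the second we use Chebyshev's inequality and the bound $|\sigma|\le C2^j$ on $[t_j,t_{j+1}]$, which follows from (H.3). This gives
\[
Q_n(t_n<T)\le C(1+d_j)\,\E^{Q_n}\int_{t_j}^{t_{j+1}}(1+\nu_t)dt .
\]
Dividing by $1+d_j$ and summing, we obtain
\[
Q_n(t_n<T)\sum_{j_0\le j<n}\frac1{1+d_j}\le C .
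\]
The hypothesis implies $\sum1/d_j=\infty$, and so $\sum1/(1+d_j)=\infty$. Hence $\E\Lambda^a_T\ge1-Q_n(t_n<T)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}(b) and (c)]
The volatility will alternate between short stretches where it equals $1$ and long stretches where it is large. On the short stretches the free drift supplies much energy. The long stretches can be crossed quickly at little cost.

\emph{Step 1: the model.} Put $\rho_k=\min(\rho(2^k),k^2)$ and $\ell_k=2^k/\rho_k$ for $k\ge1$. The sequence $\rho_k$ is nondecreasing, and $\sum1/\rho_k<\infty$. Choose $\eps_k\in(0,1]$ with $\eps_k\to0$ and $\sum1/(\eps_k\rho_k)<\infty$. Choose $k_0$ with $\rho_{k_0}\ge8$.

Let $s:\R\to[1,\infty)$ be smooth, with $s=1$ on $(-\infty,2^{k_0}]$. For $k\ge k_0$ we require
\[
s=1\ \text{ on }[2^k,2^k+2\ell_k],\qquad s=\rho_k\ \text{ on }[2^k+3\ell_k,2^{k+1}-\ell_k],
\]
together with $s\le\rho_k$ and $|s'|\le2\rho_k/\ell_k$ on $[2^k,2^{k+1}]$. Since $\rho_k/\ell_k\le k^42^{-k}$, the function $s$ is Lipschitz. So $\sigma=\diag(s(x^1),1,\dots,1)$ satisfies (H.3) and the required bound.

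Only the first coordinate is used in Steps 2 to 4, and we drop its index. Put $\phi(r)=\sqrt{1+r^2}$. The control $u=0$ gives the selection $\theta=\phi(x)/s(x)$.

\emph{Step 2: the process $a$.} Choose $k_1\ge k_0$ so large that
\begin{equation}\label{k1}
2^{k_1}>x_0,\qquad\sum_{k\ge k_1}\frac{15}{\eps_k\rho_k}<\frac T2,\qquad\sum_{k\ge k_1}4Tk^84^{-k}<1 .
\end{equation}
For $k\ge k_1$ let $S_k=\inf\{t:x_t\ge2^k\}\wedge T$. When $S_k<T$, put
\[
\bar x^k_t=2^k+\int_{S_k}^t\big(\phi(x_r)+\eps_k2^ks(x_r)\big)dr,\qquad S_k\le t\le S_{k+1}.
\]
Let $\gamma$ be the first time at which $|x_t-\bar x_t^k|\ge\ell_k/2$ on one of these intervals, with $\gamma=T$ if there is no such time. Put
\[
I_k=\,]S_k\wedge\gamma,S_{k+1}\wedge\gamma],\qquad b=\sum_{k\ge k_1}\eps_k2^k\ind_{I_k},\qquad a=\theta+b .
\]
Almost surely only finitely many $I_k$ are nonempty, so $a\in\Lc$. For $t\in I_k$,
\begin{equation}\label{err}
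x_t-\bar x^k_t=\int_{S_k}^ts(x_r)dW_r^a .
\end{equation}

\emph{Step 3: $a$ satisfies $(E_p)$ for every $p$.} On $I_k$ we have $|x-\bar x^k|\le\ell_k/2$ and $2^{k-1}\le x\le2^{k+1}$. So $\bar x^k$ stays in $[2^k,2^{k+1}+\ell_k]$ and increases at speed at least $2^{k-1}$. While it is in $[2^k+4\ell_k,2^{k+1}-2\ell_k]$, we have $s(x)=\rho_k$, and its speed is at least $\eps_k\rho_k2^k$. Therefore
\begin{equation}\label{len}
|I_k|\le\frac{7\ell_k}{2^{k-1}}+\frac1{\eps_k\rho_k}\le\frac{15}{\eps_k\rho_k},\qquad
\int_{I_k}b_t^2dt\le\frac{15\,\eps_k4^k}{\rho_k}.
\end{equation}

If $I_{k+1}$ is nonempty, then during $I_k$ the process $\bar x^k$ crosses $[2^k+\ell_k/2,\,2^k+3\ell_k/2]$. During this crossing $s(x)=1$ and $a\ge\theta\ge2^k$, while the speed of $\bar x^k$ is at most $5\cdot2^k$. The crossing thus lasts at least $1/(5\rho_k)$, and $\int_{I_k}a_t^2dt\ge4^k/(5\rho_k)$. With \eqref{len} this gives
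\[
\int_{I_{k+1}}b_t^2dt\le300\,\eps_{k+1}\int_{I_k}a_t^2dt .
\]
Given $p$, we have $300\,p\,\eps_{k+1}\le1$ for all large $k$. By \eqref{len}, the finitely many remaining intervals contribute at most a constant to $\int b_t^2dt$. As $\dist(a,\Theta)\le b$, condition $(E_p)$ follows.

\emph{Step 4: $a$ is explosive.} Suppose not, so that $W^a$ is a Brownian motion under $P^a\sim P$. The event $\{S_{k_1}<T/2\}$ has positive probability, because under $P$ the process $x$ is a local martingale with $\langle x\rangle_t\ge t$. Before $S_{k+1}$ we have $s(x)\le\rho_k$. By Doob's inequality,
\[
P^a\Big(\sup_{S_k\le t\le S_{k+1}}\Big|\int_{S_k}^ts(x_r)dW^a_r\Big|\ge\frac{\ell_k}2\ \Big|\ \F_{S_{k_1}}\Big)\le\frac{4T\rho_k^2}{\ell_k^2}\le4Tk^84^{-k}.
\]
By \eqref{k1}, with positive probability $S_{k_1}<T/2$ and none of these events occurs. In that case $\gamma=T$, by \eqref{err}. Then \eqref{len} and \eqref{k1} give $S_k<T$ for every $k$. This is impossible, because $x$ is bounded on $[0,T]$. So $a$ is explosive, and Theorem \ref{thm:control}(c) proves (b).

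\emph{Step 5: proof of (c).} Here $H^*(t,0)=0$. So $(Y^*,Z^*)=(0,0)$, and the minimal cost is $0$. For any other solution, $Z\ne0$ on a set of positive $dt\otimes dP$ measure. If $z\ne0$, then $u=0$ does not minimize $z\cdot\sigma^{-1}u+|u|^2$ over the ball. The feedback is therefore nonzero on that set, and its cost is positive.
\end{proof}

\begin{remark}
Part (a) covers Lipschitz coefficients with no exponential moment of the kind used in \cite{BE,Yong}. Take $\rho(r)=\ln(e+r)$, $\sigma=\diag(\rho(|x^1|),1)$ and $f=(0,x^1)$. The process $\int_0^{x^1_t}dr/\rho(|r|)$ stays within a constant distance of $B^1_t$. Since $\rho\to\infty$, for every $c$ there is $C$ with $|x^1_t|\ge c|B_t^1|-C$. Hence $\E\exp(\eps\int_0^T|\Theta_t|^2dt)=\infty$ for every $\eps>0$, and yet $p^*=1$.
\end{remark}

\subsection{Two examples}

In both examples $A$ is a single point, $x_0=0$ and $\sigma=\diag(\sqrt{1+(x^1)^2},1,\dots,1)$. The process $G=\arsinh x^1$ satisfies $dG=dB^1-\frac12\tanh G\,dt$. We use the fact that a Brownian motion stays uniformly close to a given line through the origin with positive probability.

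\begin{example}[A second solution with thin tails]
Let $m=2$ and $f=(0,x^1)$. With $h=g=0$, equation \eqref{ham} reads
\begin{equation}\label{asian}
Y_t=\int_t^Tx_s^1Z_s^2\,ds-\int_t^TZ_s\cdot dB_s ,
\end{equation}
where $Z^2$ is the second coordinate of $Z$. Here $\theta=(0,\sinh G)$. Take $a=(1+G^2,\sinh G)$. It satisfies every $(E_p)$, because $p(1+G^2)^2\le C_p+\sinh^2G$.

Suppose that $a$ is not explosive. Then for every $c$, with positive probability, $|W^{a,1}_t-ct|\le1$ on $[0,T]$. On this event $\tilde G_t=G_t-W_t^{a,1}+ct$ satisfies $\tilde G'\ge c-1+\tilde G^2/2$. For large $c$ it blows up before $T$, which is absurd. So $a$ is explosive, and \eqref{asian} has a continuum of solutions with all moments.

One can say more. By Lemma \ref{lem:tame}(ii), $X=\ln M-2[b]$ is tame, and hence so is $(X^+)^k$ for each integer $k\ge1$. By Jensen's inequality,
\[
(4[b]_t)^k\le C_k\int_0^t(1+G_s^2)^{2k}ds\le C_k'+\tfrac12[a]_t .
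\]
Consequently
\[
(\ln^+M)^k-\ln L\le2^k(X^+)^k+C'_k+\big(\tfrac12[a]-\ln L\big),
\]
so the left side is tame. Lemmas \ref{lem:stop} and \ref{lem:U} now give a nonzero solution $U\ge0$ of \eqref{asian} with
\[
P\Big(\sup_tU_t>\lambda\Big)\le C_k\,e^{-(\ln\lambda)^k}\qquad\text{for all }k\ge1,\ \lambda\ge1 .
\]
On the other hand, for $h=0$ and $g=x_T^1$ the value process is $Y^*=x^1$. Since $|G_T-B^1_T|\le T/2$, it satisfies $P(|Y^*_T|>\lambda)\ge e^{-C(\ln\lambda)^2}$ for large $\lambda$. So in this model no asymptotic upper bound on the tail of $\sup_t|Y_t|$ can admit all value processes and exclude $U$.
\end{example}

\begin{example}[Every critical exponent in $(1,\infty)$ occurs]
Let $m=3$, $\alpha\in(0,1)$ and $\beta=\sqrt{1-\alpha^2}$. Note that $B^1=G+\frac12\int\tanh G\,dt$ and $B^2=x^2$ are explicit functionals of $x$. Put
\[
\psi_t=e^{B_t^2}\,\ind_{\{\sup_{s\le t}(B_s^2-B_s^1)<1\}},\qquad f=\theta=\psi\,(0,-\alpha,\beta).
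\]
Then $\psi\le e^{1+T/2}e^{G}\le C(1+|x^1|)$, so (H.4) holds. We claim that $p^*=\alpha^{-2}$.

The upper bound is the moment computation for lognormal stochastic volatility \cite{Jo,LM}. It\^o's formula gives $-\int_0^T\psi\,dB^2\le1+\frac12\int_0^T\psi\,dt$. For $1<q<\beta^{-2}$ it follows that
\[
(\Lambda_T^\theta)^q\le\Lambda_T^{(0,0,q\beta\psi)}\exp\Big(q\alpha+\frac12\int_0^T\big(q\alpha\psi_t-(q-q^2\beta^2)\psi_t^2\big)dt\Big)\le C\Lambda_T^{(0,0,q\beta\psi)} .
\]
So $\Lambda_T^\theta\in L^q$. The exponent conjugate to $\beta^{-2}$ is $\alpha^{-2}$. Thus a solution of \eqref{lin} in $\Sp^p$, with $p>\alpha^{-2}$, is a $P^\theta$-martingale and vanishes. By Theorem \ref{thm:non}, $p^*\le\alpha^{-2}$.

For the lower bound take $a=\psi\,(\eps,\eps,\beta^{-1})$ with $\eps>0$. Where $\psi>0$,
\[
\frac{|a|^2}{|a-\theta|^2}=\frac{2\eps^2+\beta^{-2}}{\eps^2+(\eps+\alpha)^2+\alpha^4\beta^{-2}},
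\]
and this tends to $\alpha^{-2}$ as $\eps\to0$. It remains to check that $a$ is explosive. If it is not, then with positive probability both $W^{a,1}$ and $W^{a,2}$ stay within $1/4$ of $ct$. On this event $B^2-B^1=W^{a,2}-W^{a,1}<1$, so $\psi=e^{B^2}$ throughout. Differentiating $\exp(W^{a,2}-B^2)$, we get
\[
0<\exp\big(W^{a,2}_T-B^2_T\big)=1-\eps\int_0^T\exp\big(W_t^{a,2}\big)dt .
\]
This is false for large $c$, and the claim follows. In particular, the square integrable solution is unique if $\alpha^2>1/2$ and is not unique if $\alpha^2<1/2$.
\end{example}

\subsection{Stochastic zero-sum differential games}

Let $A=A_1\times A_2$ be a product of compact metric spaces. The first player chooses an $A_1$-valued control $u$ to minimize $J(u,v)$. The second chooses an $A_2$-valued control $v$ to maximize it. We assume Isaacs' condition
\[
H^\sharp(t,z):=\min_{u\in A_1}\max_{v\in A_2}H(t,z,u,v)=\max_{v\in A_2}\min_{u\in A_1}H(t,z,u,v).
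\]
Let $\hat u(t,x,z)$ and $\hat v(t,x,z)$ be measurable functions attaining the outer minimum and the outer maximum.

\begin{theorem}
Assume (H.3), (H.4) and Isaacs' condition. Equation \eqref{bsde} with generator $H^\sharp$ has exactly one regular solution $(Y^\sharp,Z^\sharp)$. The controls $u^*_t=\hat u(t,x,Z^\sharp_t)$ and $v_t^*=\hat v(t,x,Z^\sharp_t)$ form a saddle-point, with value $Y_0^\sharp$.

Let $\rho:\R_+\to[1,\infty)$ be nondecreasing. The bound $|\sigma(t,w)|\le K\rho(\|w\|_t)$ guarantees, for all such games, that there is no other solution with $Y\in\bigcup_{p>1}\Sp^p$ if and only if \eqref{test} holds.
\end{theorem}

\begin{proof}
The generator $H^\sharp$ satisfies the hypotheses of Lemma \ref{lem:reg}. For all controls $u$ and $v$,
\[
H(t,Z^\sharp_t,u^*_t,v_t)\le H^\sharp(t,Z^\sharp_t)\le H(t,Z^\sharp_t,u_t,v^*_t).
\]
Lemma \ref{lem:reg}(ii) gives $J(u^*,v)\le Y_0^\sharp\le J(u,v^*)$, which is the saddle-point property. If \eqref{test} holds, uniqueness follows from Lemma \ref{lem:test} and Theorem \ref{thm:uniq}. If it fails, take the model of Theorem \ref{thm:test}(b), with $A_2$ a single point.
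\end{proof}

\end{document}
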